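# Crowdsourcing with Rarely Regrouped Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single-coin crowdsourcing model, Ma, Olshevsky, Saligrama and Szepesvári estimate skills by projected gradient descent on a weighted rank-one loss. We ask how often workers must be regrouped for this loss to have no spurious local minima. Suppose that each task goes to a team of at most $k$ workers, that all skills have magnitude at least $\sigma$, and that no worker does a sizeable share of the work. We show that the number of distinct teams needed per worker is

$$\Theta\Big(\frac1{\sigma^2}\Big(1+\frac{\log(1/\sigma)}{k}\Big)\Big),$$

however large the crowd. Random regrouping attains this bound for all skill vectors simultaneously, and it tolerates noise. The lower bound holds for every choice of teams and team weights. If skills may be arbitrarily small, only complete multipartite interaction graphs can avoid spurious minima. For rank-one matrix completion, the case $k=2$ gives a degree threshold of order $\sigma^{-2}\log(2/\sigma)$, in which the logarithm is unavoidable.

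## 1 Introduction

Without ground truth, the skill of a worker must be inferred from how often she agrees with her teammates. Ma, Olshevsky, Saligrama and Szepesvári [1] showed that very little interaction is enough. Nonzero skills are identifiable, up to a common sign, once the graph of workers who share tasks is connected and has an odd cycle. Two teams per worker can achieve this. They estimate the skills by projected gradient descent (PGD) on a weighted least-squares loss over $[-1,1]^W$, started at random.

Identifiability does not make this loss easy to minimize. The uniqueness argument of [1] is valid among vectors with the correct signs, and the journal version [2] analyzes PGD for positive skills. On the whole cube, the convergence statement of [1, Theorem 2] can fail. As we show below, it fails on the star with a triangle used in the experiments of [1]. Two groups of good workers, linked through weak ones, can settle on opposite signs, and one group is then treated as adversarial.

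A platform can respond by enlarging its teams or by regrouping them more often. We determine, up to absolute constants, how much of each is needed. Larger teams help until their size reaches about $\log(1/\sigma)$. Beyond that size only regrouping helps, and about $\sigma^{-2}$ teams per worker are required.

The main new ingredient is a way to produce spurious minima in an arbitrary design. We minimize a potential jointly over the estimate and the skill vector, which turns any two weakly linked communities into a local minimum. We then show that every sparse design contains such communities.

**Notation and conventions.** We write $[W]=\{1,\dots,W\}$ and $\mathcal Q=[-1,1]^W$. Products, quotients and powers of vectors are entrywise. Sets are identified with their indicator vectors. Logarithms are natural, and constants are not optimized. Proofs are in the appendix.

## 2 Problem Setup

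Worker $i$ has skill $s_i\in[-1,1]$ and labels each binary task correctly with probability $(1+s_i)/2$, independently of everything else. The empirical correlation $\tilde C_{ij}$ between the labels of workers $i$ and $j$ has mean $s_is_j$.

The *team* of a task is the set of workers who label it. A **$(k,\ell)$-design** is a family of teams, each with between $2$ and $k$ members, in which every worker belongs to between $1$ and $\ell$ teams. Each team $T$ has an arbitrary weight $\omega_T>0$, such as the number of tasks it receives. The interaction matrix is

$$N_{ij}=\sum_{T\ni i,j}\omega_T\quad(i\ne j),\qquad N_{ii}=0.$$

The interaction graph joins $i$ and $j$ when $N_{ij}>0$. A $(2,\ell)$-design is just a weighted graph of maximum degree at most $\ell$ without isolated vertices.

Let $p$ be $N$ normalized to have total sum one. The *share* of worker $i$ is $\pi_i=\sum_jp_{ij}$, and $\pi_{\max}=\max_i\pi_i$. For an array $F$ and vectors $a,b$, put

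$$\langle F_{ij}\rangle=\sum_{i,j}p_{ij}F_{ij},\qquad e(a,b)=\langle a_ib_j\rangle,\qquad \bar a=\sum_i\pi_ia_i,\qquad \|a\|^2=\overline{a^2}.$$

For a set $A$ we write $\pi(A)$ in place of $\bar A$.

## 3 Weighted Least Squares and Its Traps

Up to normalization, the loss of [1] is

$$L(x)=\big\langle(x_ix_j-\tilde C_{ij})^2\big\rangle,\qquad x\in\mathcal Q .$$

Except in Theorem 2 and its discussion, we take the noiseless values $\tilde C_{ij}=s_is_j$. A **trap** is a local minimum of $L$ on $\mathcal Q$ other than $\pm s$. A design is **$\sigma$-safe** if no skill vector with $\min_i|s_i|\ge\sigma$ has a trap.

A point $x$ is *stationary* if $DL(x)[y-x]\ge0$ for all $y\in\mathcal Q$. It is *second-order stationary* if, in addition, the Hessian is positive semidefinite on the coordinates with $|x_i|<1$. Every local minimum is second-order stationary.

### 3.1 Projected Gradient Descent

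PGD maps $x$ to the projection $x'$ of $x-\eta\nabla L(x)$ onto $\mathcal Q$. We take $1/\eta$ to be at least the Lipschitz constant of $\nabla L$ on $\mathcal Q$. The usual descent estimate then holds along the entire step:

$$L(x+t(x'-x))\le L(x)-\frac{t}{2\eta}\|x'-x\|_2^2,\qquad 0\le t\le1. \tag{1}$$

**The wall principle.** Let $\mathcal K\subseteq\mathcal Q$ be defined by conditions $x_i\ge0$ or $x_i\le0$ on some of the coordinates. The *wall* of $\mathcal K$ is the part of it where one of these coordinates vanishes. Suppose that no minimizer of $L$ on $\mathcal K$ lies on the wall. Then each such minimizer is a local minimum on $\mathcal Q$. Moreover, by (1), PGD never leaves the nonempty, relatively open set $\{x\in\mathcal K:L(x)<\min_{\rm wall}L\}$.

## 4 Theoretical Results

We first determine how many teams per worker are needed. We then give the deterministic condition behind the upper bound, which also handles noise. Finally we remove the lower bound on the skills.

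### 4.1 The Number of Teams per Worker

Let $\ell^*(k,\sigma)$ be the least $\ell$ for which $\sigma$-safe $(k,\ell)$-designs exist with $\pi_{\max}$ arbitrarily small.

**Theorem 1 (Regrouping threshold).** *Uniformly in $k\ge2$ and $\sigma\in(0,1]$,*

$$\ell^*(k,\sigma)=\Theta\Big(\sigma^{-2}\Big(1+\frac{\log(1/\sigma)}k\Big)\Big).$$

*More precisely, the following hold with $c=10^{-5}$ and an absolute constant $C$.*

*(i) Fix $\ell\ge C\sigma^{-2}(1+\log(1/\sigma)/k)$. Partition the workers uniformly at random into teams of size $k$, independently $\ell$ times, and give each team drawn weight one. As $W\to\infty$ through multiples of $k$, this design is $\sigma$-safe with probability tending to one.*

*(ii) Consider any $(k,\ell)$-design with $\pi_{\max}\le c(k\ell)^{-4}$ and*

$$\ell\le c\,\sigma^{-2}\max\Big\{1,\frac{\log(k\ell)}k\Big\}.$$

*Then some $s\in\{\sigma,1\}^W$ has a trap in which two workers of skill $1$ receive opposite signs. For this $s$, PGD fails to converge to $\pm s$ from a nonempty open set of starting points.*

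Part (ii) rests on two lemmas. The first turns two communities into a trap. It involves only total weights, so it needs no regularity or expansion inside the communities.

**Lemma 1.** *Suppose that $A,B\subseteq[W]$ are disjoint and*

$$(1-\sigma^2)\min\{e(A,A),e(B,B)\}>8\big(e(A,B)+\sigma^2\pi(B)\big). \tag{2}$$

*Then the conclusions of Theorem 1(ii) hold.*

**Lemma 2.** *Under the hypotheses of Theorem 1(ii), some disjoint sets $A,B$ satisfy (2).*

For part (i), fix $\epsilon=10^{-4}$ throughout. Call a design **$\sigma$-mixing** if, for all $A,B\subseteq[W]$,

$$|e(A,B)-\pi(A)\pi(B)|\le\epsilon\Big(\pi(A)\pi(B)+\sigma^2\big(\pi(A)+\pi(B)\big)\Big). \tag{3}$$

**Lemma 3.** *The random design of Theorem 1(i) is $\sigma$-mixing with probability tending to one.*

Theorem 2 below shows that $\sigma$-mixing designs are $\sigma$-safe.

**Remark.** Some bound on $\pi_{\max}$ is necessary in (ii). A triangle with a path attached is $\sigma$-safe if the weights decay fast enough along the path (Appendix C). For unweighted graphs of bounded degree, the bound holds automatically when $W$ is large.

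**Remark.** The traps are not caused by the box constraint. The proof of Lemma 1 still produces one if we minimize over $\mathbb R^W$ and add any continuous, coercive, nonnegative penalty that vanishes on $\mathcal Q$.

### 4.2 Mixing Designs and Noise

Write $\tilde C_{ij}=s_is_j+\Delta_{ij}$ with $\Delta$ symmetric. Let $\nu$ be the least number such that $|\langle\Delta_{ij}a_ib_j\rangle|\le\nu\|a\|\|b\|$ for all $a,b$. It is at most the largest $|\Delta_{ij}|$ on an edge.

**Theorem 2.** *Let the design be $\sigma$-mixing, and let $s\in\mathcal Q$ satisfy*

$$\sum_jp_{ij}s_j^2\ge\sigma^2\pi_i\qquad\text{for all }i. \tag{4}$$

*If $\nu\le\epsilon\|s\|^2$, then every second-order stationary point $x\in\mathcal Q$ satisfies*

$$\min_\pm\|x\pm s\|\le\frac{40\,\nu}{\sigma^2}\,\|s\| .$$

Condition (4) says that each worker's teammates have mean-square skill at least $\sigma^2$. It is weaker than $\min_i|s_i|\ge\sigma$, and it allows workers of skill zero. The noise tolerance is explicit and does not depend on $W$.

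**Remark (random starts).** We make no claim about saddle avoidance for PGD itself, since the projection is not invertible. Instead one can set $x=\sin\theta$ and run gradient descent in $\theta$ with a small constant step. The objective is analytic on a torus, so the iterates converge to a critical point by the Łojasiewicz argument of [10]. For almost every start, the Hessian at the limit is positive semidefinite [11]. Its entries are $\cos\theta_i\cos\theta_j\,\partial_{ij}L-\mathbb 1\{i=j\}\,x_i\partial_iL$. Hence the limit $x$ is second-order stationary, and Theorem 2 applies to it.

### 4.3 Arbitrarily Weak Workers

The next result identifies the designs that work without any lower bound on the skills.

**Theorem 3.** *Let the interaction graph be connected and non-bipartite, and consider skill vectors with no zero entry.*

*(i) The following are equivalent, and they imply that $N$ is $\sigma$-safe for every $\sigma>0$.*

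- *(a) $N$ has exactly one positive eigenvalue.*
- *(b) For every $s$, PGD converges to $\pm s$ from every $x$ with $L(x)<L(0)$.*
- *(c) The statement in (b) holds for some $s$.*

*(ii) The graph has positive edge weights that are $\sigma$-safe for every $\sigma>0$ if and only if it is complete multipartite.*

A starting point with $L(x)<L(0)$ is always available: fit one edge exactly and set all other coordinates to zero. Condition (a) holds for the limiting interaction frequencies when workers join tasks independently, since $N$ is then a rank-one matrix minus a nonnegative diagonal. By (ii), every connected graph whose only cycle is odd, other than the triangle, has a trap for some $s$.

## 5 Related Work

The loss and the interaction graph come from [1], as does the maximum principle used in Appendix C. Later work assumes positive skills [2] or determines the signs in a separate step [3]. With exact correlations the signs can be read off a spanning tree. Our lower bound therefore concerns the landscape of the loss, and is not an obstruction to all algorithms.

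Ge, Lee and Ma [4] showed that regularized matrix completion has no spurious local minima under random sampling. The closest positive result that we know is due to Chen and Li [5, Corollary 2.2]. For a fixed rank-one matrix of incoherence $\mu$, it requires average degree of order $\max\{\mu\log W,\mu^2\}$, and it needs no lower bound on the entries. On our class of skills $\mu$ can be of order $\sigma^{-2}$, which gives $\max\{\sigma^{-2}\log W,\sigma^{-4}\}$. On this class, Theorem 1 with $k=2$ lowers the degree to $\sigma^{-2}\log(2/\sigma)$, covers all vectors at once, and shows that this order is optimal.

Bhojanapalli and Jain [6] obtain one sampling graph for all targets. They use nuclear-norm minimization, a stronger incoherence assumption, and degree of order $\mu^2$. A spectral gap as in their work also implies (3), but on regular graphs the Alon–Boppana bound limits that route to degree of order $\sigma^{-4}$. Recent nonconvex methods reach sample sizes linear in $\mu$ by careful initialization [7], which is a different question from excluding traps.

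The closest negative results are those of Yalcin, Zhang, Lavaei and Sojoudi [8, 9]. They produce spurious minima near instances with several exact solutions, and the necessity proof in Theorem 3(ii) is in that spirit. Lemma 1 is not perturbative. This is what permits a bound that holds for all designs and is independent of $W$.

Several tools are borrowed. Condition (3) is a variant of the discrepancy property of sparse random graphs [12]. Lemma 3 uses Hoeffding's averaging device for U-statistics [13]. The signless Laplacian estimate in Appendix B is the level-set argument of Desai and Rao [14] and Trevisan [15]. The logarithm in Lemma 2 is analogous to the one in degree lower bounds for dispersers [16]. The link between complete multipartite graphs and a single positive eigenvalue is due to Smith [17].

## 6 Conclusions

Two teams per worker make skills identifiable. Removing the spurious minima of the least-squares loss takes $\Theta(\sigma^{-2}(1+\log(1/\sigma)/k))$ teams per worker, and random regrouping is optimal up to a constant factor. The sharp constant, and an explicit design of the optimal order, remain open.

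## A Proof of Theorem 1

Part (i) follows from Lemma 3 and Theorem 2 with $\nu=0$. Its design has $\pi_{\max}=1/W$, so it gives the upper bound on $\ell^*$.

Part (ii) follows from Lemmas 1 and 2. It gives $\ell^*>c\sigma^{-2}\max\{1,\log(k\ell^*)/k\}$. If $\sigma\le c$, then $\ell^*>1/\sigma$, so $\log(k\ell^*)\ge\log(1/\sigma)$ and the lower bound follows. If $\sigma>c$, it follows from $\ell^*\ge1$.

### Proof of Lemma 1

For $S\subseteq A\cup B$, let $s^S$ equal $1$ on $S$ and $\sigma$ elsewhere, and let $L_S$ be the corresponding loss. Define

$$\mathcal K_S=\{x\in\mathcal Q:\ x\ge0\text{ on }S\cap A,\ x\le0\text{ on }S\cap B\},$$

$$\Phi(S,x)=L_S(x)-(1-\sigma^2)\big[e(S\cap A,S\cap A)+e(S\cap B,S\cap B)\big].$$

Among the sets $S$ that minimize $\min_{x\in\mathcal K_S}\Phi(S,x)$, fix one of smallest size.

*The set $S$ meets both $A$ and $B$.* Let $x^0$ be $s^{A\cup B}$ with its signs reversed on $B$. Only edges leaving $B$ contribute to its loss, so

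$$L_{A\cup B}(x^0)\le8\big(e(A,B)+\sigma^2\pi(B)\big).$$

By (2), $\Phi(A\cup B,x^0)<-(1-\sigma^2)\max\{e(A,A),e(B,B)\}$. Since $L_S\ge0$, a set that misses $A$ or $B$ cannot attain so low a value.

*No minimizer of $L_S$ on $\mathcal K_S$ lies on the wall.* Suppose that a minimizer $x$ has $x_i=0$ for some $i\in S$. Remove $i$ from $S$ and keep $x$, which remains feasible. The terms of the loss involving $i$ total $2s_i^2\sum_jp_{ij}s_j^2$. As $s_i$ drops from $1$ to $\sigma$, the loss falls by at least $2(1-\sigma^2)\sum_{j\in S}p_{ij}$. The bracket in $\Phi$ falls by at most $2\sum_{j\in S}p_{ij}$. Thus $\Phi$ does not increase, which contradicts the choice of $S$.

The wall principle now gives both conclusions for $s=s^S$. ∎

### Proof of Lemma 2

**Case 1: $\sigma^2\le c/\ell$.** Here the communities are two teams. Let $\mu_T$ be proportional to $\omega_T|T|(|T|-1)$, with $\sum_T\mu_T=1$. Then

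$$e(T,T)\ge\mu_T,\qquad \pi_i=\sum_{T\ni i}\frac{\mu_T}{|T|}.$$

Call $T$ *heavy* if $\mu_T\ge\pi(T)/(2\ell)$. Since $\sum_T\pi(T)\le\ell$, the heavy teams have total $\mu$-mass at least $1/2$.

Fix a heavy team. Its members and their neighbors form a set of at most $k^2\ell$ workers. The teams meeting this set have $\mu$-mass at most $k^3\ell\,\pi_{\max}<1/2$. Hence there are disjoint heavy teams $A,B$ with $e(A,B)=0$. Name them so that $\pi(B)\le\pi(A)$. Then (2) holds, because $(1-\sigma^2)/(2\ell)>8\sigma^2$.

**Case 2: $\sigma^2\le c(\log d)/d$, where $d=k\ell$.** Every worker has at most $d$ neighbors. We take a sparse random set and add workers who have unusually many neighbors in it. Put

$$t=\max\Big\{1,\Big\lfloor\frac{\log d}{16}\Big\rfloor\Big\},\qquad\alpha=\frac t{2000\,d}.$$

Since $(\log d)/32\le t\le d$, we have $\sigma^2\le\alpha\le1/2000$. Also $\mathbb P(\mathrm{Bin}(d,\alpha)\ge t)\ge\alpha$. This is clear for $t=1$, and for $t>1$ the probability is at least

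$$(d\alpha/t)^t(1-\alpha)^d\ge 2000^{-t}e^{-t/1000}\ge e^{-8t}\ge d^{-1/2}\ge\alpha .$$

Let $X_i$, $i\in[W]$, be independent Bernoulli$(\alpha)$ variables. For each $j$, take the variables $X_i$ of its neighbors, and pad them to exactly $d$ variables with private Bernoulli$(\alpha)$ coins. Set $Y_j=1$ if at least $t$ of these equal one and a further private coin succeeds, and $Y_j=0$ otherwise. Choose the bias of that coin so that $\mathbb P(Y_j=1)=\alpha$. By symmetry among the $d$ variables, every neighbor $i$ of $j$ satisfies

$$\mathbb E[X_iY_j]\ge\alpha t/d=2000\alpha^2.$$

Thus $Z=e(X,Y)$ has mean at least $2000\alpha^2$. Write $Z=\sum_jZ_j$, where $Z_j=Y_j\sum_ip_{ij}X_i\in[0,\pi_{\max}]$. Two terms are independent unless their workers share a neighbor, so $\operatorname{Var}Z\le d^2\pi_{\max}\mathbb EZ$. By Chebyshev's inequality,

$$\mathbb P(Z<1000\alpha^2)\le\frac{4d^2\pi_{\max}}{2000\alpha^2}\le8000\,d^4\pi_{\max}<\frac12 .$$

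Let $S$ have the law of $\{i:X_i=1\text{ or }Y_i=1\}$ conditioned on $Z\ge1000\alpha^2$. Then $e(S,S)\ge1000\alpha^2$ always, and $\mathbb P(i\in S)\le4\alpha$ for every $i$. Let $S'$ be an independent copy, and put $A=S\setminus S'$ and $B=S'\setminus S$.

Given $S$, the expectation of $e(S,S)-e(A,A)$ is at most $8\alpha\,e(S,S)$. So $e(A,A)\ge500\alpha^2$ except with probability $16\alpha$, and likewise for $B$. By independence,

$$\mathbb E\big[e(A,B)+\sigma^2\pi(B)\big]\le16\alpha^2+4\alpha^2,$$

so this quantity is at most $40\alpha^2$ with probability at least $1/2$. Since $32\alpha<1/2$, the three bounds can hold together. They give (2), because $500(1-\sigma^2)>320$. ∎

### Proof of Lemma 3

Here $\pi$ is uniform. Let $\gamma=10^{-5}$ and $\beta=\beta_0\sigma^2$. The absolute constant $\beta_0$ is chosen so small that, for every $\sigma\le 1$,

$$\beta\le\gamma^2/12,\qquad 2\sqrt\beta\log(1/\beta)\le\gamma/4.$$

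Put $D(A,B)=e(A,B)-\pi(A)\pi(B)$ and $D(S)=D(S,S)$.

**1. Reduction to small sets.** It suffices to prove that

$$|D(S)|\le\gamma\beta\,\pi(S)\qquad\text{whenever }\pi(S)\le\beta. \tag{5}$$

Indeed,

$$2D(A,B)=D(A\cup B)+D(A\cap B)-D(A\setminus B)-D(B\setminus A).$$

So (5) gives $|D(A,B)|\le\gamma\beta(\pi(A)+\pi(B))$ when $\pi(A),\pi(B)\le\beta/2$. For large $W$, any set $A$ splits into at most $1+3\pi(A)/\beta$ pieces of share at most $\beta/2$. Summing over pairs of pieces gives

$$|D(A,B)|\le\gamma\big(6\pi(A)\pi(B)+\beta(\pi(A)+\pi(B))\big),$$

which implies (3).

**2. Reduction to independent seats.** Fix $S$ with $|S|=m\ge1$ and $b=m/W\le\beta$. Each partition places the workers at random in $W$ seats, grouped into teams of $k$. The seats occupied by $S$ are distributed as independent Bernoulli$(b)$ variables conditioned on having sum $m$.

The conditioning event has probability at least $1/(4m)$, because $m$ is the mode of the sum and the sum is below $2m$ with probability at least $1/2$. We may therefore treat all seats as independent, at the cost of a factor $(4m)^\ell$ in probability.

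**3. A tail bound.** The quantity $e(S,S)$ is the average over teams of the fraction of pairs of seats that are both occupied. Fix $2\le j\le k$, and let $U$ be this fraction for a group of $j$ seats. Thus $U=X(X-1)/(j(j-1))$ with $X\sim\mathrm{Bin}(j,b)$, and $\mathbb EU=b^2$.

For $y\ge0$ we have $\exp(\pm y)\le1\pm y+y(\exp(y)-1)$. Since $U$ is an average of pair indicators, it follows that for $\tau>0$,

$$\mathbb E\exp\big(\pm\tau j(U-b^2)\big)\le\exp(\tau jb^2\kappa),\qquad \kappa=\mathbb E\big[e^{\tau jU}-1\ \big|\ \text{two given seats are occupied}\big].$$

Choose $\lfloor k/j\rfloor$ disjoint groups of $j$ seats in each team. This gives $n\ge\ell W/(2j)$ independent copies of $U$. Averaging their mean over all choices of groups gives $e(S,S)$. Suppose that $b\kappa\le\gamma\beta/2$. Then Jensen's and Markov's inequalities yield

$$\mathbb P\big(|D(S)|>\gamma\beta b\big)\le2\exp\big(-n\tau j(\gamma\beta b-b^2\kappa)\big)\le2\exp(-\gamma\beta\ell\tau m/4). \tag{6}$$

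**4. Choice of $j$ and $\tau$.** If $b\le(\gamma\beta/2)^2$, take $j=2$ and $\tau=\frac14\log(1/b)$. Then $b\kappa\le\sqrt b\le\gamma\beta/2$, and $\log(e/b)\le8\tau$.

Otherwise take $j=\min\{k,\lfloor\log(1/\beta)\rfloor\}$ and $\tau=\gamma j/20$, so that $e^{\tau}\le\beta^{-1/6}$. Separate the case in which no third seat is occupied, and use $jU\le X$ in the remaining case. This gives

$$\kappa\le\big(e^{2\tau/(j-1)}-1\big)+e^{2\tau}\big((1+be^\tau)^j-1\big)\le\frac\gamma4+2jbe^{3\tau}\le\frac\gamma2 .$$

So (6) applies again. In this range $\log(e/b)\le3\log(1/\beta)$ and $\tau\ge\frac\gamma{40}\min\{k,\log(1/\beta)\}$.

In both ranges, the hypothesis on $\ell$ with $C$ large gives $\gamma\beta\ell\tau/4\ge2\log(e/b)$. There are at most $(e/b)^m$ sets of size $m$. Hence (5) fails with probability at most

$$\sum_{1\le m\le\beta W}2(4m)^\ell\Big(\frac m{eW}\Big)^m .$$

Each term tends to zero as $W\to\infty$ and is at most $2(4m)^\ell e^{-m}$. By dominated convergence, the sum tends to zero. ∎

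## B Proof of Theorem 2

Put $q=\|s\|^2$. Summing (4) over $i$ gives $q\ge\sigma^2$.

Each of the two inequalities in (3) is affine in $A$ and in $B$ separately. So (3) extends to all vectors in $[0,1]^W$. Splitting into positive and negative parts gives, for $a,b\in\mathcal Q$,

$$|e(a,b)-\bar a\bar b|\le5\epsilon R^2\qquad\text{whenever }\ \overline{|a|},\ \overline{|b|},\ \sigma^2\le R. \tag{7}$$

For $g\in[0,1]^W$ we also have

$$\sigma^2\bar g\le e(g,s^2),\qquad(1-2\epsilon)\,\bar g^2\le\Big(\frac{\bar g}q+\epsilon\Big)e(g,s^2). \tag{8}$$

The first bound follows from (4). For the second, (3) gives $e(g,s^2)\ge(1-2\epsilon)\bar gq-\epsilon\sigma^2q$. Multiply this by $\bar g/q$ and apply the first bound.

We need a lower bound on the signless Laplacian with weights $p_{ij}s_i^2s_j^2$.

**Lemma 4.** *For every $h\in\mathbb R^W$, $\ \langle(s_ih_j+h_is_j)^2\rangle\ge\frac15\,e(h^2,s^2)$.*

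*Proof.* Replacing zero skills by small nonzero ones preserves (4). By continuity, we may therefore assume that no $s_i$ vanishes. Put $w_{ij}=s_i^2s_j^2$.

Let $y\in\{-1,0,1\}^W$. Put $a=s^2\mathbb 1\{y=1\}$, $b=s^2\mathbb 1\{y=-1\}$ and $g=a+b$. Since $\bar g\le q$, (3) and (8) give

$$4e(a,b)\le(1+\epsilon)\bar g^2+4\epsilon\sigma^2\bar g\le1.1\,e(g,s^2).$$

Consequently,

$$\langle w_{ij}|y_i+y_j|\rangle=2e(g,s^2)-4e(a,b)\ge0.9\,\langle w_{ij}|y_i|\rangle .$$

The inequality between the outer terms extends to every real $y$: apply it to $\operatorname{sgn}(y)\mathbb 1\{|y|>t\}$ and integrate over $t>0$.

Now take $z=h/s$ and $y=z|z|$. Then $H:=e(h^2,s^2)=\langle w_{ij}z_i^2\rangle$, and $|y_i+y_j|\le|z_i+z_j|(|z_i|+|z_j|)$. By Cauchy–Schwarz,

$$(0.9H)^2\le4H\,\langle w_{ij}(z_i+z_j)^2\rangle=4H\,\langle(s_ih_j+h_is_j)^2\rangle.\qquad∎$$

*Proof of the theorem.* Let $x$ be second-order stationary. Put $r=\|x\|^2$, $m=\overline{sx}$ and $R=\max\{q,r\}$. Replacing $x$ by $-x$ if necessary, assume $m\ge0$, and let $h=x-s$. Differentiation gives

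$$\tfrac14DL(x)[v]=e(xv,x^2)-e(sv,sx)-\langle\Delta_{ij}v_ix_j\rangle,$$

$$\tfrac14D^2L(x)[v,v]=e(v^2,x^2)+2e(xv,xv)-e(sv,sv)-\langle\Delta_{ij}v_iv_j\rangle .$$

Suppose that $v$ is $x$, or $s$, or a restriction of $s$ to some coordinates. Then (7) applies to each term $e(\cdot,\cdot)$, and each noise term is at most $\epsilon R^2$ in absolute value.

**1. The point is not too large.** Stationarity gives $DL(x)[x]\le0$, so $r^2\le m^2+11\epsilon R^2$. Since $m^2\le rq$, we get $R\le q/(1-11\epsilon)$. In particular $R^2\le1.003\,q^2$.

**2. The point is not too small.** Take $v=s\,\mathbb 1\{|x|<1\}$. The coordinates with $|x_i|=1$ have total share at most $r$, so $\overline{sv}\ge q-r$. If $r\le q/5$, then

$$\tfrac14D^2L(x)[v,v]\le3rq-(q-r)^2+21\epsilon R^2\le(0.6-0.64+22\epsilon)q^2<0,$$

a contradiction. Hence $r>q/5$.

**3. The point is close to $s$.** Stationarity also gives $DL(x)[x-s]\le0$. Therefore

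$$(m-r)^2+m\|h\|^2=r^2-m^2-mr+mq\le22\epsilon R^2\le23\epsilon q^2 .$$

It follows that $m\ge r-\sqrt{23\epsilon}\,q>0.15\,q$, and then that $\|h\|^2\le160\epsilon q$.

**4. The error bound.** Let $H=e(h^2,s^2)$. The vector $g=h^2/4$ lies in $[0,1]^W$ and has $\bar g\le40\epsilon q$. By (3) and (8),

$$e(g,g)\le(1+\epsilon)\bar g^2+2\epsilon\sigma^2\bar g\le44\epsilon\,e(g,s^2).$$

That is, $e(h^2,h^2)\le176\epsilon H$.

Put $a_{ij}=s_ih_j+h_is_j$ and $b_{ij}=h_ih_j$. We use Lemma 4 and the inequality $(a+b)(a+2b)\ge\frac12a^2-\frac52b^2$ to get

$$0\ge\tfrac12DL(x)[h]=\big\langle(a_{ij}+b_{ij})(a_{ij}+2b_{ij})\big\rangle-2\langle\Delta_{ij}h_ix_j\rangle\ge(0.1-440\epsilon)H-2\nu\|h\|\|x\| .$$

Finally, $H\ge\sigma^2\|h\|^2$ by (4), and $\|x\|\le1.001\|s\|$ by Step 1. Since $0.1-440\epsilon=0.056$, we conclude that $\|h\|\le40\nu\|s\|/\sigma^2$. ∎

## C Proof of Theorem 3

Reversing the signs of $x_i$ and $s_i$ together leaves $L$ unchanged, so we assume $s>0$. At a stationary point, $\partial_iL\ge0$ if $x_i<1$, and $\partial_iL\le0$ if $x_i>-1$. We first adapt the maximum principle of [1] to the cube.

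**Lemma 5.** *On a connected non-bipartite graph, the only stationary point with $x>0$ is $s$.*

*Proof.* Let $u=x/s$, with largest entry $u_+$ and smallest entry $u_-$. The derivative $\partial_iL$ is a positive multiple of $\sum_jN_{ij}s_j^2u_j(u_iu_j-1)$.

Suppose that $u_+u_-\le1$ and $u_-<1$. At a vertex with $u_i=u_-$, every term is nonpositive, while the sum is nonnegative because $x_i<1$. So every neighbor has $u_j=1/u_-=u_+$. In particular, $u_+u_-<1$ is impossible.

Thus $u_+u_-\ge1$. At a vertex with $u_i=u_+$, every term is nonnegative and the sum is nonpositive. So every neighbor has $u_j=1/u_+=u_-$. If $u_-<1$, both conclusions apply, and the connected graph is bipartite. Hence $u_-=u_+=1$. ∎

**(a) implies (b).** We have

$$L(x)-L(0)=e(x^2,x^2)-2e(sx,sx). \tag{9}$$

Let $x$ be stationary with $L(x)<L(0)$. Then $y=sx$ satisfies $y^\top Ny>0$. By (a), the quadratic form of $N$ is negative semidefinite on the hyperplane $\{z:z^\top Ny=0\}$.

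This hyperplane contains no nonzero vector $z\ge0$. Such a vector has $z^\top Nz\ge0$, so it would be $N$-orthogonal to the whole hyperplane as well as to $y$. That would give $Nz=0$, which is impossible.

Hence all entries of $Ny$ have the same strict sign. Replacing $x$ by $-x$ if necessary, assume that they are positive. Now $\partial_iL$ is a positive multiple of $x_i(Nx^2)_i-s_i(Ny)_i$, which is negative when $x_i\le0$. So $x>0$, and $x=s$ by Lemma 5.

By (1), the steps of PGD tend to zero and its accumulation points are stationary. From a start with $L(x)<L(0)$, these points lie in $\{s,-s\}$. The iterates therefore converge to one of them. This proves (b), and (b) clearly implies (c).

**(c) implies (a).** Since $\mathbf 1^\top N\mathbf 1>0$, the matrix $N$ has a positive eigenvalue. Suppose that it has at least two. Then $v\mapsto e(sv,sv)$ is positive definite on a plane containing $s$. By (9), a small circle about the origin in this plane lies in $\Omega=\{x\in\mathcal Q:L(x)<L(0)\}$. So do the points $ts$ with $0<|t|\le1$. Thus $s$ and $-s$ are joined by a path in $\Omega$.

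The only zeros of $L$ are $\pm s$. By (1), iterates started close enough to one of them cannot cross a small sphere around it. Under (c), the basins of $s$ and $-s$ therefore partition $\Omega$ into two relatively open sets. This contradicts the existence of the path.

**(a) implies safety.** It remains to exclude a local minimum with $L(x)\ge L(0)$. The condition $DL(x)[x]\le0$ and (9) give $L(x)-L(0)\le-e(x^2,x^2)$. So $x_ix_j=0$ on every edge.

Choose $i$ with $|x_i|$ maximal, and a neighbor $j$ of $i$. Then $x$ vanishes at all neighbors of $i$, so varying $x_i$ leaves $L$ unchanged. Along this line, $\partial_jL$ is a nonconstant affine function of $x_i$. Hence there are points arbitrarily close to $x$ with the same loss, with $x_j=0$, and with $\partial_jL\ne0$. So $x$ is not a local minimum.

**Part (ii).** The adjacency matrix of a complete multipartite graph is $\mathbf 1\mathbf 1^\top$ minus a positive semidefinite matrix. It therefore satisfies (a).

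Any other connected graph has an edge $bb'$ and a third vertex $a$ adjacent to neither endpoint. Let $a'$ be a neighbor of $a$. For small $t>0$, set

$$s_a=1,\qquad s_b=s_{b'}=t,\qquad s_{a'}=t^2,\qquad s_i=t^3\ \text{ otherwise.}$$

Reversing the signs of $s$ at $a$ and $a'$ gives a point of $\mathcal K=\{x\in\mathcal Q:x_a\le0\le x_b\}$ with loss at most $4t^6$. On the wall of $\mathcal K$, the loss is at least $2\min\{p_{aa'},p_{bb'}\}\,t^4$. For any weights and all small $t$, the wall principle gives a trap and an open set on which PGD fails. ∎

**The example of Section 4.1.** Give the triangle on $\{1,2,3\}$ unit weights, and set $N_{i,i+1}=\rho^{\,i-2}$ for $3\le i<W$. We claim that this $(2,3)$-design is $\sigma$-safe for every $W$, provided $\rho$ is small in terms of $\sigma$.

By the arguments above, a stationary point of the triangle alone is $\pm s$ or has at most one nonzero coordinate. A point with exactly one nonzero coordinate is not stationary, and the Hessian at the origin has a negative eigenvalue. The path perturbs the unnormalized loss in the first three coordinates by $O(\rho)$ in $C^2$. By compactness, for small $\rho$, every local minimum has $x_1,x_2,x_3\ge\sigma/2$ up to a global sign.

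Now let $i\ge3$ and suppose that $x_i\ge\sigma^2/4>x_{i+1}$. Then $\partial_{i+1}L$ is a positive multiple of a number that is at most $-3\sigma^4/16+2\rho$. For small $\rho$ this is negative, which contradicts stationarity. So $x>0$ by induction, and $x=s$ by Lemma 5.
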